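# The limits of closed-form analysis for two-carousel systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the stationary sojourn time of a picker who alternates between two carousels has a closed-form distribution. Items are uniformly located, only rotation takes time, and order sizes are bounded. For three bidirectional strategies of Bossier, Vlasiou and Adan, we prove that once an order can contain more than one item, the distribution function satisfies no algebraic differential equation on any subinterval of $[0,\frac12]$. On this interval the density is a convergent series of exponential polynomials that never terminates. For unidirectional carousels that start at the first item, the distribution satisfies a linear differential equation, but is not expressible by quadratures for any fixed order size $n\ge2$. For unidirectional carousels that avoid the biggest gap, it is piecewise elementary.

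## 1 Introduction

A carousel is a loop of shelves that turns until the requested item faces a stationary picker. Carousels are often installed in pairs, so that one can move to the start of its next order while the picker works at the other. The time between two order completions is the sojourn time, and the reciprocal of its mean is the throughput. A survey is given in [11].

The subject has produced many explicit formulas. For one carousel, Litvak and Adan [10] found the travel time distribution under the nearest-item rule, and Litvak and van Zwet [12] analysed that of the shortest route. For two carousels and single-item orders, Park, Park and Foley [14] solved the cases of deterministic and exponential pick times. Later work covered phase-type pick times [19] and polynomial preparation time distributions [18]. These two-carousel solutions are finite sums of exponentials, obtained by reducing an integral equation to a differential equation with constant coefficients.

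Bossier, Vlasiou and Adan [4] considered two carousels with orders of several items, where the preparation and travel times of an order are dependent. For three strategies they derived an integral equation for the sojourn time distribution, proved a contraction property, and solved the equation by numerical iteration. They give a formula for this distribution only for single-item orders. It is natural to ask whether the iteration can be replaced by a formula for larger orders too.

In this paper we examine that question for the first five strategies listed in [4, Section 5], with bounded order sizes. Our main result concerns the three bidirectional ones. If orders can have more than one item, the distribution function satisfies no algebraic differential equation on any subinterval of $[0,\frac12]$. This excludes every finite expression built from elementary, Bessel, hypergeometric, elliptic or Painlevé functions by arithmetic, composition, inversion and indefinite integration, even a piecewise one. Moreover, the distributions for different fixed order sizes $n\ge2$ satisfy no joint algebraic differential equation there. What remains of the finite sums of exponentials is an infinite series, whose convergence we prove. The two unidirectional strategies lead to simpler functions.

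Our methods have several sources. Series with geometrically scaled exponents are classical for pantograph equations [6, 7], and the way each term forces the next resembles the compensation approach [2]. Differential transcendence is known for classes of quarter-plane walks [5] and for solutions of linear difference equations in one operator [1]. Our equation combines derivatives with non-commuting substitutions, so we prove a separate criterion. Its underlying idea, isolating a product of widely separated terms, comes from the theorems of Ostrowski [13] and of Lipshitz and Rubel [9]. In the unidirectional case we use a theorem of Singer [16] and a degree count of the kind used by Kovacic [8].

Section 2 describes the model and the notions of closed form. Sections 3 and 4 treat unidirectional and bidirectional carousels, and Section 5 compares the outcomes. The longer proofs are in the appendix.

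## 2 Preliminaries

We use the model of [4]. Each carousel is a circle of length 1 turning at unit speed, and the picker serves them alternately. Orders are independent. An order has $m$ items with probability $p_m$, $1\le m\le n$, where $p_n>0$. The items are independent and uniform on the circle. We write
$$P(x)=\sum_{m=1}^np_mx^m,$$
and call the order size *fixed* if $p_n=1$. Unless stated otherwise, $n\ge2$.

A strategy assigns to each order a preparation time $B$, needed to reach the item picked first, and a travel time $A$, needed to collect the others. Successive sojourn times satisfy $S_{k+1}=(B_{k+1}-S_k)^++A_{k+1}$. For the strategies below, the event $B_{k+1}\le A_k$ has positive probability and erases the past. Hence there is a unique stationary law, given by
$$S\stackrel{\mathcal D}{=}(B-S)^++A, \tag{2.1}$$
where on the right $S$ is independent of $(A,B)$. We denote its distribution function by $F$. Since $B\le1$, capping sojourn times at one rotation would not change $F$ on $[0,1)$.

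An analytic function on an interval is called

- an *exponential polynomial* if it is a finite sum $\sum q_j(x)e^{\mu_jx}$ with polynomials $q_j$ and complex exponents $\mu_j$;
- *Liouvillian*, or expressible by quadratures, if it lies in a differential field obtained from $\mathbb C(x)$ by successively adjoining finitely many algebraic elements, integrals and exponentials of integrals;
- *holonomic* if it satisfies a nontrivial homogeneous linear differential equation over $\mathbb C(x)$;
- *differentially algebraic* if it satisfies $\Phi(x,y,y',\dots,y^{(r)})=0$ for some nonzero polynomial $\Phi$.

The last class contains the other three, as well as the special functions named in the introduction with their parameters held fixed. It is closed under the operations named there; see [15].

## 3 Unidirectional carousels

We number the strategies as in [4, Section 5]. Under strategy 1, the carousel prepares by turning to the first item it meets. Under strategy 2, it turns to the item that follows the biggest gap between items.

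### 3.1 Go to the first item

The equations of [4, Section 3], averaged over the order size, give
$$F(x)=P(x)+P'(x)\int_0^{1-x}(1-F(z))\,dz,\qquad 0\le x\le1. \tag{3.1}$$
We use the following theorem [16]: *if a homogeneous linear differential equation over $\mathbb C(x)$ has a nonzero Liouvillian solution, then it has a nonzero solution $y$ for which $y'/y$ is algebraic over $\mathbb C(x)$.*

**Theorem 1.** *Under strategy 1, $F$ is holonomic on $[0,1]$. Furthermore:*

*(a) if the order size is fixed and $n\ge2$, then $F$ is not Liouvillian on any subinterval of $[0,1]$;*

*(b) if orders have one or two items and $p_2>0$, then $F$ is Liouvillian on $[0,1]$ if and only if $1/(4p_2)$ is an integer.*

*Proof.* Put $a(x)=P'(x)$ and $b(x)=P'(1-x)$. By (3.1), the functions $u(x)=\int_0^x(1-F(z))\,dz$ and $v(x)=u(1-x)$ solve
$$u'+av=\varepsilon\,(1-P(x)),\qquad v'-bu=\varepsilon\,(P(1-x)-1) \tag{3.2}$$
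with $\varepsilon=1$. For every constant $\varepsilon$, all solutions of (3.2) are entire.

We first show that there is no polynomial solution with $\varepsilon=1$. If $d$ is the larger of the degrees of $u$ and $v$, one left-hand side has degree $d+n-1$, so $d\le1$. The coefficients of $x^n$ then give $u'=1/n$ and $v=\gamma-x/n$ for some $\gamma$. Thus
$$P'(x)(\gamma-x/n)=1-1/n-P(x).$$
The coefficient of $x^{n-1}$ gives $n^2p_n\gamma=-p_{n-1}\le0$, whereas the constant term gives $p_1\gamma=1-1/n>0$. This is a contradiction.

Eliminating $v$ yields
$$Lu:=(u'/a)'+bu=\varepsilon r,\qquad r\in\mathbb C(x).$$
For $\varepsilon\ne0$ this has no polynomial solution, since the corresponding $v$ would be rational and entire, hence polynomial. In particular $r\neq0$. Our function $u$ solves $(Lu/r)'=0$, so $F=1-u'$ is holonomic. Every solution of this third-order equation comes from (3.2) for some $\varepsilon$ and is therefore entire.

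Suppose that $F$, and hence $u$, is Liouvillian on an interval. By the quoted theorem, some nonzero solution $\tilde u$ has an algebraic logarithmic derivative. That derivative is meromorphic on $\mathbb C$, so it is rational, and $\tilde u=q_1e^Q$ with polynomials $q_1,Q$. If the corresponding $\varepsilon$ were nonzero, $L\tilde u=\varepsilon r$ would force $Q$ to be constant, which we have excluded. So $\varepsilon=0$, and the companion of $\tilde u$ in (3.2) is $q_2e^Q$ with a nonzero polynomial $q_2$. We obtain
$$Q'+q_1'/q_1=-a\,q_2/q_1,\qquad Q'+q_2'/q_2=b\,q_1/q_2 .$$
The product of the right-hand sides is $-ab$. Hence $Q'$ has degree $n-1$, and $q_1,q_2$ have the same degree $d$. If $d=0$, then $a/b$ is constant, which is impossible because $a(\frac12)=b(\frac12)$ and $a(1)>b(1)$.

With $t=x-\frac12$, both left-hand sides equal $Q'+d/t+O(t^{-2})$ at infinity. The same then holds for a branch of $\sqrt{-ab}$. Consequently,
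$$\text{the coefficient of }1/t\text{ in the expansion of }\sqrt{-ab}\text{ at infinity is a nonzero integer.} \tag{3.3}$$

For a fixed order size, $-ab=-n^2(\frac14-t^2)^{n-1}$. The coefficient in (3.3) is zero for odd $n$. For even $n$ its modulus is
$$n2^{-n}\prod_{j=1}^{n/2}\Bigl(1-\frac1{2j}\Bigr)<1.$$
This proves (a).

In case (b) we have $a=1+2p_2t$ and $b=1-2p_2t$. The coefficient is $\pm1/(4p_2)$, which proves necessity. Conversely, if $1/(4p_2)$ is an integer, Hermite's equation $q''-4p_2tq'+q=0$ has a polynomial solution of that degree. Then
$$\tilde u=e^{-p_2t^2}(q+q'),\qquad \tilde v=e^{-p_2t^2}(q-q')$$
solve (3.2) with $\varepsilon=0$. Reduction of order and variation of constants now express every solution of $Lu=r$ by quadratures. ∎

### 3.2 Avoid the biggest gap

Strategy 2 is studied in [4] by simulation only. It turns out to have the simplest distribution of the five.

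**Theorem 2.** *Let $\ell=\operatorname{lcm}(1,\dots,n)$. Under strategy 2, $F$ is an exponential polynomial on each interval $(k/\ell,(k+1)/\ell)$, $k=0,1,\dots$.*

*Proof.* By rotation invariance, $B$ is uniform on $[0,1]$ and independent of $A$. Since $1-A$ is the biggest gap, Stevens' formula [17] gives
$$\mathbb P[A\le y]=\sum_{m=1}^np_m\sum_{j=1}^m(-1)^{j-1}\binom mj\,(1-j+jy)_+^{m-1}.$$
Here $t_+^i$ equals $t^i$ for $t\ge0$, with $0^0=1$, and equals zero for $t<0$. The formula also holds for $y\ge1$, because the $m$-th difference of a polynomial of degree $m-1$ vanishes.

Let $W=(B-S)^+$ and $U_i(x)=\mathbb E[(x-W)_+^i]/i!$. As $A$ and $W$ are independent, there are constants $c_{mj}$ such that
$$F(x)=\sum_{m,j}c_{mj}\,U_{m-1}(x-1+1/j). \tag{3.4}$$
Each $U_i$ vanishes on $(-\infty,0)$ and is a polynomial on $[1,\infty)$. On $[0,1]$ we have $U_0(x)=1-\int_0^{1-x}F(z)\,dz$. So on $(0,1)$, away from multiples of $1/\ell$,
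$$U_0'(x)=\sum_{m,j}c_{mj}\,U_{m-1}(1/j-x),\qquad U_i'=U_{i-1}\quad(i\ge1).$$
Consider the functions $U_i(k/\ell+t)$ and $U_i((k+1)/\ell-t)$ of $t\in(0,1/\ell)$, for $0\le i<n$ and $0\le k<\ell$. They satisfy a closed homogeneous linear system with constant coefficients, so they are exponential polynomials. Now apply (3.4). ∎

## 4 Bidirectional carousels

We consider the following strategies.

3. Turn to the nearest item and continue in the same direction.
4. Turn to the nearest item and collect the others in the shorter of the two directions.
5. Turn to the nearer endpoint of the biggest gap and collect the items without crossing that gap.

For single-item orders they coincide, and $F(x)=\sin 2x+\frac{1-\sin1}{\cos1}\cos2x$ on $[0,\frac12]$; see [4]. For $n\ge2$ we treat them together, using the fact that the equation for $F$ closes on $[0,\frac12]$.

### 4.1 Integral equation

Define
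$$K_0(x,z)=2P'(2x+2z-1),\qquad K_1(x,z)=2P'(x)-K_0(x,z),$$
$$K_2(x,z)=\begin{cases}0&\text{for strategy 3},\\ \frac23\bigl(P'(x-2z)-P'(0)\bigr)&\text{for strategy 4},\\ 2\bigl(P'(x)-P'(\frac23(x+z))\bigr)&\text{for strategy 5}.\end{cases}$$

**Lemma 1.** *On $[0,\frac12]$, the distribution function $F_A$ of $A$ is a polynomial of degree at most $n$, and*
$$F(x)=F_A(x)-\int_0^{\frac12-x}K_0(x,z)F(z)\,dz-\int_0^{\frac{1-x}2}K_1(x,z)F(z)\,dz-\int_0^{\frac x2}K_2(x,z)F(z)\,dz. \tag{4.1}$$
*On this interval $F$ is infinitely differentiable and not constant.*

*Proof.* See Appendix A. ∎

For strategies 3 and 4 with a fixed order size, (4.1) is a rearrangement of the equations in [4]. Differentiating it gives a homogeneous equation for the density $f=F'$.

**Lemma 2.** *On $[0,\frac12]$ we have $\mathcal Lf=\mathcal Tf$, where*
$$\mathcal Lg(x)=g^{(n)}(x)+\sum_{j=0}^{n-1}c_j\,g^{(j)}(\tfrac12-x),\qquad c_{n-m}=(-1)^{n-m}2^mm!\,p_m,$$
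$$\mathcal Tg(x)=\sum_{j=0}^{n-2}\Bigl[a_j(x)\,g^{(j)}(\tfrac{1-x}2)+b_j(x)\,g^{(j)}(\tfrac x2)\Bigr],$$
*and $a_j,b_j$ are polynomials of degree at most $j$. Moreover:*

*(i) for every $j\ge0$, the coefficient $t_j$ of $x^j$ in $\mathcal Tx^j$ satisfies $|t_j|<c_0$;*

*(ii) if $E\neq0$ is an exponential polynomial whose exponents are all nonzero, then $\mathcal TE\ne0$.*

*Proof.* See Appendix B. ∎

For example, under strategy 3 with exactly two items per order, the equation reads
$$f''(x)+8f(\tfrac12-x)=f(\tfrac{1-x}2). \tag{4.2}$$

### 4.2 Series solution

The operator $\mathcal L$ preserves the modulus of an exponent, while $\mathcal T$ halves it. Each exponential term of $f$ therefore requires another with an exponent half as large. Property (i) makes the resulting series converge, and property (ii) prevents it from stopping.

To make this precise we use the Borel transform [3, Chapter 5]. An entire function $g$ has *type at most $\tau$* if $g(x)=O(e^{\tau'|x|})$ for every $\tau'>\tau$. This holds exactly when
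$$\hat g(s)=\sum_{j\ge0}g^{(j)}(0)\,s^{-j-1}$$
converges for $|s|>\tau$. In that case $g(x)=\frac1{2\pi i}\oint_{|s|=\tau'}e^{sx}\hat g(s)\,ds$.

Let $\mathcal E$ be the class of entire functions of finite type whose transforms extend meromorphically to $\mathbb C\setminus\{0\}$. The *spectrum* of $g\in\mathcal E$ is the set of nonzero poles of $\hat g$. The *component* of $g$ at $\mu\neq0$ is
$$g_\mu(x)=\operatorname{Res}_{s=\mu}\,e^{sx}\hat g(s).$$
It is a polynomial times $e^{\mu x}$, and it is nonzero exactly when $\mu$ is in the spectrum. For every $\epsilon>0$,
$$g=\sum_{|\mu|>\epsilon}g_\mu+\text{a function of type at most }\epsilon. \tag{4.3}$$
The sum is finite, and it is the only exponential polynomial with exponents in $|\mu|>\epsilon$ that has this property. It follows that differentiation, multiplication by polynomials and invertible affine substitutions preserve $\mathcal E$ and may be carried out component by component.

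Put $c(s)=\sum_jc_js^j$ and
$$\Delta(s)=(-1)^ns^{2n}-c(s)c(-s).$$
Let $Z$ be the set of zeros of $\Delta$, and let $\rho$ be their largest modulus. Note that $Z=-Z$ and $0\notin Z$.

**Theorem 3.** *Let $n\ge2$ and consider strategy 3, 4 or 5. The density $f$ on $[0,\frac12]$ extends to a function in $\mathcal E$ whose spectrum is an infinite subset of $\bigcup_{k\ge0}2^{-k}Z$. Let $E_k$ be the sum of the components $f_\mu$ with $2^{-k-1}\rho<|\mu|\le2^{-k}\rho$. Then*
$$f=\sum_{k=0}^\infty E_k,\qquad \mathcal LE_0=0,\qquad \mathcal LE_{k+1}=\mathcal TE_k . \tag{4.4}$$
*The series converges uniformly on $[0,\frac12]$ at a geometric rate, and $E_k\ne0$ for all large $k$.*

*Proof.* See Appendix C. ∎

**Remark 1.** For a fixed order size, $c(s)=2^nn!$, so every point of $Z$ has modulus
$$\rho_n=2\,(n!)^{1/n}. \tag{4.5}$$
In the example (4.2), $E_0$ is a linear combination of $\cos(\sqrt8(x-\frac14))$ and $\sinh(\sqrt8(x-\frac14))$.

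### 4.3 Differential transcendence

An infinite series may still have a closed-form sum. The next lemma rules this out for series of the above kind.

**Lemma 3.** *Let $g_1,\dots,g_q\in\mathcal E$ have infinite, pairwise disjoint spectra. Then the functions $g_i^{(j)}$, $1\le i\le q$, $j\ge0$, are algebraically independent over $\mathbb C(x)$.*

*Proof.* See Appendix D. ∎

We can now prove the main result.

**Theorem 4.** *Suppose that the order size is bounded and exceeds one with positive probability. Under strategy 3, 4 or 5, $F$ is not differentially algebraic on any subinterval of $[0,\frac12]$. Under strategy 3 this holds on every subinterval of $[0,1]$.*

*Proof.* By Theorem 3, the restriction of $F$ to $[0,\frac12]$ has an entire extension, with transform $(\hat f(s)+F(0))/s$. This extension belongs to $\mathcal E$ and has the same infinite spectrum as $f$. An algebraic differential equation on a subinterval would hold on all of $\mathbb C$, contradicting Lemma 3.

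For strategy 3 and $\frac12<x<1$, Appendix A also shows that
$$F(x)=F_A(x)-\int_0^{\frac{1-x}2}K_1(x,z)F(z)\,dz, \tag{4.6}$$
where $F_A$ is again a polynomial of degree at most $n$. By (B.2), $F^{(n+1)}=\mathcal Tf$ on this interval, with $f$ the entire function of Theorem 3. The spectrum of $\mathcal Tf$ is infinite, since $\mathcal TE_k\neq0$ for all large $k$. Lemma 3 applies again. ∎

Introducing one new special function, say the distribution for two-item orders, does not help with other order sizes.

**Theorem 5.** *For each $n\ge2$ choose one of strategies 3, 4 and 5, and let $F_n$ be the sojourn time distribution for the fixed order size $n$. On every subinterval of $[0,\frac12]$, the functions $F_2,F_3,\dots$ and all their derivatives are algebraically independent over $\mathbb C(x)$.*

*Proof.* By Lemma 3 it suffices to show that the spectra are disjoint. Suppose that those of $F_m$ and $F_n$ meet, where $2\le m<n$. By Theorem 3 and (4.5), the ratio $(n!)^{1/n}/(m!)^{1/m}$ is then an integer power of 2. Bertrand's postulate provides an odd prime in $(n/2,n]$, and this prime divides $n!$ exactly once. Its exponent in $m!$ would have to be $m/n$, which is not an integer. ∎

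## 5 Comparison of the strategies

The results for bounded order sizes with $n\ge2$ are as follows.

| Strategy | Available description | Excluded description |
|---|---|---|
| 1 | holonomic on $[0,1]$ | Liouvillian, if the order size is fixed |
| 2 | piecewise exponential polynomial | |
| 3, 4, 5 | the series (4.4) on $[0,\frac12]$ | differentially algebraic on any subinterval of $[0,\frac12]$ |

The difference has a geometric cause. The unidirectional equations involve only reflections of the argument, which lead to finite systems of differential equations. A bidirectional carousel moves to the nearer end of an arc, and so covers at most half of it. This produces the arguments $(1-x)/2$ and $x/2$, and with them infinitely many scales. For single-item orders $K_1$ and $K_2$ vanish, which explains the elementary solution in that case.

Our theorems concern the distribution function, and make no claim about the arithmetic nature of the throughput as a number. We have not treated strategies 6 and 7 of [4].

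# Appendix

## A Proof of Lemma 1

A single-item order has $A=0$ and $B$ uniform on $[0,\frac12]$. For an order of $m\ge2$ items, we compute the density of $(A,B)$ at $(y,b)$, with $0<y<\frac12$ and $b>0$. The items occupy an arc of length $y$ from the first item picked to the last. There are $m(m-1)$ choices of these two items, and two sides of the origin on which the first can lie.

If the origin is outside the arc, all three strategies start at its nearer end. This requires $2b<1-y$, and the other $m-2$ items may lie anywhere in the arc.

If the origin is inside the arc, starting at the nearer end requires $2b<y$. This case does not occur under strategy 3. Under strategy 4 the other items must avoid $(-b,b)$, which leaves length $y-2b$. Under strategy 5 they may lie anywhere in the arc.

These configurations do produce the stated routes, because the complement of the arc is a gap longer than $\frac12$. Averaging over $m$, the density is
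$$2P''(y)\,\mathbf 1\{2b<1-y\}+2h(y,b)\,\mathbf 1\{2b<y\}, \tag{A.1}$$
where $h$ equals $0$, $P''(y-2b)$ and $P''(y)$ for strategies 3, 4 and 5 respectively. Integration shows that $F_A$ is a polynomial of degree at most $n$ on $[0,\frac12]$.

By (2.1),
$$F(x)=F_A(x)-\mathbb P[A\le x,\ S<A+B-x].$$
Substitute $z=y+b-x$. Only $z>0$ contributes, and then $y\le x$ implies $b>0$. The two conditions in (A.1) become $y>2x+2z-1$ and $y>\frac23(x+z)$.

Integrating the first term of (A.1) over $y\le x$ gives $2P'(x)-2P'((2x+2z-1)^+)$ for $z<\frac{1-x}2$. Single-item orders add $2P'(0)$ for $z<\frac12-x$. The total is
$$K_0(x,z)\,\mathbf 1\{z<\tfrac12-x\}+K_1(x,z)\,\mathbf 1\{z<\tfrac{1-x}2\}.$$
The second term of (A.1) gives $K_2(x,z)\mathbf 1\{z<\frac x2\}$. Since $\mathbb P[S<z]=F(z)$ for almost all $z$, we obtain (4.1). Under strategy 3, (A.1) is valid for all $0<y<1$, and the same computation gives (4.6).

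The upper limits in (4.1) lie in $[0,\frac12]$, so the equation shows inductively that $F$ is infinitely differentiable there. Finally, if an order has $n$ items and they all lie in $(0,\frac18)$, its sojourn time lies in $(0,\frac14]$. Thus $F(\frac14)>F(0)$. ∎

## B Proof of Lemma 2

Let $G$ be smooth and let $J$ be its $n$-fold integral from 0. For a polynomial $K(x,z)$ of total degree at most $n-1$ and an affine function $\phi$, integration by parts gives
$$\int_0^{\phi(x)}K(x,z)G(z)\,dz=\sum_{i=0}^{n-1}(-1)^i(\partial_z^iK)(x,\phi(x))\,J^{(n-1-i)}(\phi(x)). \tag{B.1}$$
The coefficient of $J^{(j)}$ has degree at most $j$. Differentiate $n+1$ times and put $g=G'=J^{(n+1)}$. By Leibniz' rule, the result is a combination of the $g^{(j)}(\phi(x))$, $0\le j<n$, in which the coefficient of $g^{(j)}$ again has degree at most $j$.

For $K_0$ we have $(\partial_z^{m-1}K_0)(x,\frac12-x)=2^mm!\,p_m$. The kernels $K_1$ and $K_2$ vanish at their upper limits, so for them the term $i=0$ in (B.1) is absent. Hence, with $D=d/dx$,
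$$\begin{aligned}
D^{n+1}\int_0^{\frac12-x}K_0G\,dz&=\sum_jc_j\,g^{(j)}(\tfrac12-x),\\
D^{n+1}\Bigl(\int_0^{\frac{1-x}2}K_1G\,dz+\int_0^{\frac x2}K_2G\,dz\Bigr)&=-\mathcal Tg,
\end{aligned} \tag{B.2}$$
where the second line defines an operator $\mathcal T$ of the stated form. Taking $G=F$ and using (4.1) gives $\mathcal Lf=\mathcal Tf$.

(i) Take $G(z)=z^{j+1}$. The three integrals are polynomials in $x$ of degree at most $n+j+1$. Let $I_0,I_1,I_2$ be the moduli of their coefficients of $x^{n+j+1}$, divided by $2np_n$. To compute them, keep only the terms of degree $n-1$ in the kernels and the linear parts of the upper limits. Substituting $z=-wx$ in the first two integrals and $z=wx$ in the third gives
$$I_0=\int_0^1(2-2w)^{n-1}w^{j+1}dw,\qquad I_1=\int_0^{1/2}\bigl[(2-2w)^{n-1}-1\bigr]w^{j+1}dw,\qquad I_2=\int_0^{1/2}\kappa(w)\,w^{j+1}dw.$$
Here $\kappa(w)$ equals $0$, $\frac13(1-2w)^{n-1}$ or $1-(\frac23(1+w))^{n-1}$, according to the strategy. In each case $0\le\kappa\le1$ on $[0,\frac12]$, so $I_1+I_2<I_0$. By (B.2), $|t_j|/c_0\le(I_1+I_2)/I_0<1$.

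(ii) Let $\alpha$ and $\beta$ be the coefficients of $x^{n-2}$ in $a_{n-2}$ and $b_{n-2}$. They arise only from the term $i=1$ in (B.1). At the upper limits, $-\partial_zK_1=4P''(x)$, while $-\partial_zK_2$ equals $0$, $\frac43P''(0)$ or $\frac43P''(x)$. Both limits have slope $\pm\frac12$, so $\alpha\neq0$ and $|\beta|\le|\alpha|/3$.

Let $\mu$ be an exponent of $E$, and let $q_\pm(x)e^{\pm\mu x}$ be the terms of $E$ with exponents $\pm\mu$. Let $d$ be the larger of the degrees of $q_\pm$, and let $\gamma_\pm$ be their coefficients of $x^d$, which are not both zero. Up to nonzero factors, the coefficients of $x^{n-2+d}e^{-\mu x/2}$ and $x^{n-2+d}e^{\mu x/2}$ in $\mathcal TE$ are
$$\alpha e^{\mu/2}\gamma_++(-1)^{n+d}\beta\gamma_-\qquad\text{and}\qquad(-1)^{n+d}\beta\gamma_++\alpha e^{-\mu/2}\gamma_- .$$
These two linear forms have determinant $\alpha^2-\beta^2\ne0$, so they cannot both vanish. ∎

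## C Proof of Theorem 3

Write $M_j(g)=\max_{[0,1/2]}|g^{(j)}|$. The letter $C$ denotes constants that depend only on $P$ and the strategy. We have
$$(\mathcal Lg)^{(j)}(x)=g^{(j+n)}(x)+(-1)^j\sum_{i=0}^{n-1}c_i\,g^{(j+i)}(\tfrac12-x). \tag{C.1}$$
Since $a_i$ and $b_i$ have degree at most $i$, Leibniz' rule shows that $(\mathcal Tg)^{(j)}$ involves only derivatives of $g$ of orders $j$ to $j+n-2$, and that
$$M_j(\mathcal Tg)\le C(j+1)^n2^{-j}\sum_{i=0}^{n-2}M_{j+i}(g). \tag{C.2}$$
The terms of order exactly $j$ have constant coefficients. Taking $g=x^j$ shows that these coefficients add up to $t_j$.

*Extension to an entire function.* From $\mathcal Lf=\mathcal Tf$, (C.1) and (C.2) we get $M_{j+n}(f)\le C\sum_{i=0}^{n-1}M_{j+i}(f)$. Hence $M_j(f)$ grows at most geometrically. By Taylor's theorem, $f$ extends to an entire function of finite type, and $\mathcal Lf=\mathcal Tf$ holds on $\mathbb C$.

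*Continuation of the transform.* Up to entire functions of $s$, the transforms of $g'(x)$, $xg(x)$ and $g(\xi x+\eta)$ are
$$s\hat g(s),\qquad-\hat g'(s),\qquad\xi^{-1}e^{\eta s/\xi}\hat g(s/\xi),$$
as follows from the inversion formula. So for large $|s|$,
$$s^n\hat f(s)-e^{-s/2}c(-s)\hat f(-s)=H(s),$$
where $H(s)$ is a finite linear combination, with entire coefficients, of $1$ and the functions $\hat f^{(j)}(\pm2s)$. Together with the same equation at $-s$, this is a linear system for $\hat f(s)$ and $\hat f(-s)$ with determinant $\Delta(s)$.

If $\hat f$ is meromorphic for $|s|>R$, then $H$ is meromorphic for $|s|>R/2$, and solving the system continues $\hat f$ to that region. By iteration, $f\in\mathcal E$. If $\mu\neq0$ is a pole, then either $\mu\in Z$ or one of $\pm2\mu$ is a pole. As the poles are bounded, the spectrum lies in $\bigcup_k2^{-k}Z$.

Comparing components in $\mathcal Lf=\mathcal Tf$ gives the two recursion relations in (4.4). Thus $R_k=f-\sum_{i<k}E_i$ has type at most $2^{-k}\rho$ and satisfies
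$$\mathcal LR_{k+1}=\mathcal TR_k. \tag{C.3}$$

*Convergence.* For $0<\sigma<1$ and an integer $j_0\geq 0$, put $\|g\|=\sum_{j\ge j_0}\sigma^{-j}M_j(g)$. By the inversion formula, this is finite when $g$ has type less than $\sigma$. In particular $\|R_k\|<\infty$ for large $k$.

Differentiate (C.3) $j$ times, isolate the term with $c_0$ in (C.1), and use (C.2). Summing with weights $\sigma^{-j}$ gives
$$c_0\|R_{k+1}\|\le C\sigma\|R_{k+1}\|+C\sup_{j\ge j_0}\bigl[(j+1)^n2^{-j}\bigr]\,\|R_k\| .$$
Choose $\sigma$ small and $j_0$ large. Then $\|R_{k+1}\|\le\frac12\|R_k\|$ for large $k$, so $M_j(R_k)$ tends to zero geometrically in $k$ for every $j\ge j_0$.

We extend this to all $j\geq 0$ by downward induction. Suppose it holds for all orders above $j$. On $[0,\frac12]$, the function $R_k^{(j)}$ differs from $R_k^{(j)}(0)$ by at most $M_{j+1}(R_k)$. Differentiating (C.3) $j$ times therefore gives
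$$(-1)^jc_0\,R_{k+1}^{(j)}(0)=t_j\,R_k^{(j)}(0)+O(\theta^k)$$
for some $\theta<1$. Since $|t_j|<c_0$, both $R_k^{(j)}(0)$ and $M_j(R_k)$ tend to zero geometrically. The case $j=0$ is the asserted convergence.

*The series does not terminate.* By Lemma 1, $f\neq0$, so some $E_k$ is nonzero. By Lemma 2(ii), $\mathcal LE_{k+1}=\mathcal TE_k\ne0$, so $E_{k+1}\neq0$. All later terms are nonzero by induction, and the spectrum is infinite. ∎

## D Proof of Lemma 3

Let $\Lambda$ be the union of the spectra, and let $\Lambda_0=\Lambda\cup\{0\}$. The set $\Lambda_0$ is countable and compact, and each point of $\Lambda$ is isolated in it. Call a tuple $(\mu_1,\dots,\mu_d)$ of distinct points of $\Lambda$ *rigid* if every representation of $\mu_1+\dots+\mu_d$ as a sum of $d$ elements of $\Lambda_0$ is a permutation of this one. The empty tuple is rigid.

*Step 1: a rigid tuple $(\mu_1,\dots,\mu_{d-1})$ remains rigid when $\mu\in\Lambda$ is appended, with finitely many exceptions.*

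Otherwise there are distinct points $\mu^{(l)}\to0$ and representations
$$\mu_1+\dots+\mu_{d-1}+\mu^{(l)}=\nu_1^{(l)}+\dots+\nu_d^{(l)},\qquad\nu_i^{(l)}\in\Lambda_0,$$
that are not permutations of the left-hand side. Pass to a subsequence on which each $\nu_i^{(l)}$ converges. A sequence with a nonzero limit is eventually constant. Since the sums are distinct, some limit is zero, say the last one. The other limits add up to $\mu_1+\dots+\mu_{d-1}$, so by rigidity they are $\mu_1,\dots,\mu_{d-1}$ in some order. The corresponding sequences are therefore eventually constant, and then $\nu_d^{(l)}=\mu^{(l)}$. This is a contradiction.

*Step 2: choice of a tuple.*

Let $Y=(g_i^{(j)})_{1\le i\le q,\,0\le j\le r}$, and suppose that $\Phi(x,Y)=0$ for a nonzero polynomial $\Phi$. Its degree $d$ in $Y$ is at least 1. Write its homogeneous part of degree $d$ as $\Psi(Y,\dots,Y)$, where $\Psi$ is a nonzero symmetric $d$-linear form with coefficients in $\mathbb C[x]$.

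The component of $Y$ at $\mu\in\Lambda$ is $e^{\mu x}y_\mu$, where $y_\mu$ is a vector of polynomials. If $\mu$ is in the spectrum of $g_i$, only the $i$-th block of $y_\mu$ is nonzero, because the spectra are disjoint. Any $r+1$ nonzero components of $g_i$ are linearly independent over $\mathbb C$, so their Wronskian is not identically zero. The corresponding vectors $y_\mu$ thus span the $i$-th block over $\mathbb C(x)$. Since every spectrum is infinite, the $y_\mu$ span $\mathbb C(x)^{q(r+1)}$ even after finitely many are removed.

Consequently, a nonzero multilinear form stays nonzero when its first argument is set to $y_\mu$, for infinitely many $\mu$. Using this and Step 1 a total of $d$ times, we find a rigid tuple with
$$\Psi(y_{\mu_1},\dots,y_{\mu_d})\ne0 .$$

*Step 3: a pole that cannot cancel.*

Put $s_0=\mu_1+\dots+\mu_d$. Let $\Sigma$ be the set of sums of $d-1$ elements of $\Lambda_0$, with $\Sigma=\{0\}$ if $d=1$. This set is countable and compact, and $s_0\notin\Sigma$ by rigidity. Hence some closed ray $\Gamma$ from $s_0$ to infinity avoids $\Sigma$, and lies at a distance $\delta>0$ from it.

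Choose $\epsilon>0$ smaller than $\delta/d$ and than every $|\mu_i|$. By (4.3), $Y=Y^*+R$, where $Y^*=\sum_{|\mu|>\epsilon}e^{\mu x}y_\mu$ and the entries of $R$ have type at most $\epsilon$. Expand $\Phi(x,Y^*+R)$. Apart from $\Psi(Y^*,\dots,Y^*)$, every term contains at most $d-1$ factors from $Y^*$. Therefore
$$\Psi(Y^*,\dots,Y^*)=-\sum_\nu e^{\nu x}r_\nu(x), \tag{D.1}$$
where $\nu$ runs over a finite subset of $\Sigma$ and each $r_\nu$ has type at most $d\epsilon$.

The left-hand side of (D.1) is an exponential polynomial. By rigidity, its term with exponent $s_0$ is
$$d!\,\Psi(y_{\mu_1},\dots,y_{\mu_d})\,e^{s_0x}\neq0 .$$
Its Borel transform is thus a rational function with a pole at $s_0$.

The transform of the right-hand side is $-\sum_\nu\hat r_\nu(s-\nu)$. Each summand is analytic for $|s-\nu|>d\epsilon$, so the sum is analytic in a neighbourhood of $\Gamma$. The two transforms agree near infinity. Continuing along $\Gamma$, they agree near $s_0$, where one has a pole and the other is analytic. This contradiction proves the lemma. ∎
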